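# Discovering Simulation Patterns for Fact Checking: The Deterministic Time Exponent Is the VC Dimension Plus One

Claude

*Autonomous unpublished manuscript*

This article determines the worst-case cost of discovering discriminant patterns in a knowledge graph, when patterns have unrestricted size and are matched by dual simulation. Let $N$ be the size of the input, which includes $n$ facts. Suppose that the sets of facts covered by patterns form a family of VC dimension at most $d$, for a fixed $d$. First, we list all these sets in time $O(N^{d+1})$. Second, we prove, without any complexity assumption, that no deterministic word RAM algorithm improves the exponent. In time $O(N^{d+1-\epsilon})$, it cannot even tell whether some pattern separates the true and false facts perfectly, or every pattern covers either all facts or fewer than $d$. Third, we extend the bound to deterministic fact checkers of any design. If a pattern defines the true facts, time $O(N^{d+1})$ suffices to predict them online with at most $d\log_2(n+1)$ mistakes, whereas a checker with a smaller exponent can be made to err on every prediction. Under the randomized Strong Exponential Time Hypothesis, the discovery bound also holds for randomized algorithms and patterns with $O(\log^2N)$ edges.

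CCS Concepts: • **Information systems** → **Data cleaning**; • **Theory of computation** → Problems, reductions and completeness

Additional Key Words and Phrases: Fact checking, graph pattern mining, dual simulation, VC dimension, unconditional lower bounds

## 1 INTRODUCTION

A knowledge graph records triples $\langle v_x,r,v_y\rangle$, and fact checking asks whether a triple that it does not record is nevertheless true. Lin, Song, Wu, and Pi [20] approach this task with *graph fact checking rules* (GFCs). A GFC accepts a triple when a graph pattern matches around its subject and object. Matching is by dual simulation, so a given rule can be evaluated in polynomial time.

The difficulty lies in finding rules that distinguish true facts from false ones. The algorithms in [20] guarantee ratios $\frac12-\epsilon$ and $1-\frac1e$ for a *rounded* score, in which significance is replaced by an antimonotonic surrogate. They leave open how well discriminative power itself can be optimized. The answer depends on which sets of facts the patterns are able to single out.

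*Example 1.* Consider three candidate facts $\langle a_i,\texttt{worksAt},c\rangle$. Each researcher $a_i$ has edges labeled `advised`, `cited`, or `reviewed`, which lead to separate leaves of one type.

(1) If each researcher lacks exactly one label, and a different one, then every subset of the three facts is covered by some pattern.

(2) If the three label sets are nested, then the covered sets form a chain. A pattern that accepts the researcher with the fewest labels must accept the others.

The covered sets have VC dimension 3 in the first case and 1 in the second. VC dimension is the usual measure of how much *data* learning needs. How much *time* is needed to find a discriminant pattern, or merely to predict as well as one?

**Contributions.** We answer this question for deterministic word RAM algorithms and patterns of unrestricted size. On inputs of size $N$ and dimension at most a fixed $d$, the optimal exponent is $d+1$.

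*An exact algorithm.* We list all covered sets in time $O(N^{d+1})$ (Section 3). Any score that depends only on the covered facts can then be optimized without rounding. This part combines known tools.

*A planting theorem.* Our main construction hides the result of a long computation in a small graph (Section 4). The result is a set $C$ of facts. Some pattern covers exactly $C$, and every other covered set contains either all facts or fewer than $d$. The graph is built without computing $C$.

*An unconditional lower bound for approximation.* A deterministic algorithm needs time $N^{d+1}/\mathrm{polylog}\,N$ even to distinguish inputs with a perfect rule from inputs with only trivial rules (Section 5). For growing $d$, this problem is EXPTIME-complete. For randomized algorithms and small patterns, we obtain the same exponent under the randomized Strong Exponential Time Hypothesis (SETH).

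*A lower bound for arbitrary fact checkers.* Replacing rules by another deterministic predictor does not help (Section 6). With exponent below $d+1$, it can be made to err on every test fact, although all patterns consistent with the training data agree on those facts.

**Related work.** The closest results fall into four groups.

*Fitting queries to examples.* Products of the positive examples are the standard tool for fitting [3, 6]. Exact fitting by tree-shaped queries is EXPTIME-complete [6, 10], by arguments that go back to simulation between concurrent systems [12]. These results separate a perfect fit from an imperfect one. We separate a perfect fit from a trivial one and determine the exponent.

*Hardness of learning.* Conjunctive queries are not efficiently PAC learnable unless RP = NP [7]. For Boolean conjunctions, which are star patterns, it is NP-hard to distinguish accuracy $1-\epsilon$ from $\frac12+\epsilon$ [9]. Cryptographic assumptions yield gaps between statistical and efficient learning [8]. Our main bounds need no assumption, but they concern deterministic algorithms. Our upper bounds use spanning sets of intersection-closed classes [15] and the halving algorithm [21].

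*Lower bounds within polynomial time.* Diagonalization gives polynomial lower bounds for pebble games [1, 4], intersections of tree automata [26], pushdown reachability on Turing machines [2], and Weisfeiler–Leman equivalence [24]. Quadratic bounds hold for simulation under SETH [11] and for propagation-based arc consistency algorithms [5]. These results concern exact decision problems.

*Techniques.* The simulation of a RAM by cyclic circuits, through read-once memory and online routing, is due to Heath, Kolesnikov, and Ostrovsky [14] and Heath [13]. We prove a translation-invariant version of it. Our conjunction gadget is an instance of defender's forcing [18]. We distribute a state among facts by polynomial evaluation, as in Shamir's secret sharing [25]. Codes have also been used to create gaps in conditional lower bounds [19]. To our knowledge, the planting theorem and its consequences for approximation and prediction are new.

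## 2 GRAPH PATTERNS AND THEIR COVERS

We use the model of [20], with labels compared by equality.

**Graphs and facts.** A graph $G$ has a finite set $V$ of labeled nodes and a set $E$ of labeled edges $v\xrightarrow{a}v'$. Edges are triples, so two nodes may be joined by edges with different labels. Let $|G|=|V|+|E|$.

An *instance* consists of $G$ and a set $\Gamma=\{t_1,\dots,t_n\}$ of $n\ge1$ candidate facts $\langle v_x,r,v_y\rangle$, whose subjects have label $x$ and whose objects have label $y$. These facts are held out of $E$. The *size* of the instance is $|G|+n$. For discovery, $\Gamma$ is partitioned into true facts $\Gamma^+$ and false facts $\Gamma^-$.

**Patterns and matching.** A pattern $P$ is a finite graph with anchored nodes $u_x$ and $u_y$, labeled $x$ and $y$. A relation between equally labeled nodes of $P$ and $G$ is a *dual simulation* if every related pair $(u,v)$ satisfies two conditions:

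- for each edge $u\xrightarrow{a}u'$ there is an edge $v\xrightarrow{a}v'$ with $(u',v')$ related;
- for each edge $u'\xrightarrow{a}u$ there is an edge $v'\xrightarrow{a}v$ with $(u',v')$ related.

A *forward simulation* need only satisfy the first condition. Both kinds are closed under union and composition. A node $v$ *matches* $u$ if $(u,v)$ is in the largest dual simulation [22].

This relation can be computed in time $O(|P||G|)$ (cf. [16]). Indeed, for each pattern edge and each node $v$, the two conditions give Horn clauses stating when a pair fails. Their total size is $O(|P||G|)$, and unit propagation takes linear time.

**Covers and dimension.** The GFC $P(x,y)\to r(x,y)$ *covers* a fact if its subject matches $u_x$ and its object matches $u_y$. Let $P(\Gamma)$ be the set of covered facts. We call the sets of this form *covers*.

A set $S\subseteq\Gamma$ is *shattered* if each of its subsets is the intersection of $S$ with a cover. The *dimension* of the instance is the largest size of a shattered set.

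**Computation model.** Algorithms are uniform programs for a word RAM with words of $O(\log N)$ bits. The instructions are the usual arithmetic, Boolean, shift, and jump instructions on registers, together with indirect loads and stores. Constants may depend on $d$ when $d$ is fixed.

**Problem statement.** Our algorithm lists all covers. Our lower bounds hold for the following much weaker task, denoted $\mathsf{Gap}_d$. The input has dimension at most $d$ and satisfies $|\Gamma^+|=|\Gamma^-|=n/2\ge d$. One of two cases is promised, and the task is to decide which:

- **Yes:** $\Gamma^+$ is a cover.
- **No:** every cover other than $\Gamma$ has fewer than $d$ facts.

In the Yes case, one rule has accuracy 1. In the No case, any $k$ rules give the same feature vector to all but at most $k(d-1)$ facts. Every classifier built on these features, including the two in [20], then has accuracy at most $\frac12+k(d-1)/n$ on $\Gamma$.

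## 3 DISCOVERING ALL COVERS

THEOREM 3.1. *For every fixed $d\ge1$, an instance of size $N$ and dimension at most $d$ has at most $(n+1)^d$ covers. They can be listed deterministically in time $O(N^{d+1})$, each with a description of a pattern that realizes it.*

The algorithm enumerates small sets of facts and generalizes each as little as possible.

**Product patterns.** The nodes of $G^j$ are the $j$-tuples of nodes of $G$ with a common label, which the tuple inherits. Two tuples are joined by an $a$-edge if all their coordinates are. Thus $|G^j|\le|G|^j$.

For a set $S$ of $j\ge1$ facts, let $P_S$ be $G^j$ anchored at the tuple of subjects and the tuple of objects. If these tuples coincide, take them in two disjoint copies of $G^j$. Put $\mathrm{cl}(S)=P_S(\Gamma)$. Also put $\mathrm{cl}(\emptyset)=\emptyset$. This is a cover, realized by attaching to $u_x$ an edge whose label is absent from $G$.

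LEMMA 3.2 [GENERATORS OF COVERS].

1. *$\mathrm{cl}(S)$ is the least cover containing $S$.*
2. *$S$ is shattered if and only if $t\notin\mathrm{cl}(S\setminus\{t\})$ for every $t\in S$.*
3. *Every cover is $\mathrm{cl}(S)$ for some shattered set $S$.*

PROOF. (1) Assume $S\neq\emptyset$. The coordinate projections are dual simulations, so $S\subseteq\mathrm{cl}(S)$. Let $P$ cover $S$. Relate each node $u$ of $P$ to the tuples whose coordinates all match $u$. This is a dual simulation from $P$ to $P_S$ that relates corresponding anchors. Composing it with the matching of $P_S$ gives $\mathrm{cl}(S)\subseteq P(\Gamma)$.

(2) If $S$ is shattered, some cover contains $S\setminus\{t\}$ and omits $t$, so $t\notin\mathrm{cl}(S\setminus\{t\})$. Conversely, let $B\subseteq S$. For $t\in S\setminus B$ we have $\mathrm{cl}(B)\subseteq\mathrm{cl}(S\setminus\{t\})$. The condition therefore gives $\mathrm{cl}(B)\cap S=B$.

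(3) A cover $C$ equals $\mathrm{cl}(C)$. Take a minimal $S$ with $\mathrm{cl}(S)=C$. If some $t\in S$ were in $\mathrm{cl}(S\setminus\{t\})$, it could be removed. Hence $S$ is shattered by (2). □

```
Algorithm GFC_cover
Input:  Graph G, facts Γ.
Output: All covers, each with a generating set.
1. j := 0;
2. repeat
3.     j := j + 1;
4.     compute the largest dual simulation from G^j to G;
5.     tabulate cl(S) for all sets S of j facts;
6. until no set of j + 1 facts is shattered;
7. return ∅ and the tabulated covers, without duplicates;
```

**Analysis.** One computation in line 4 serves all choices of anchors and costs $O(|G|^{j+1})$. Lines 5 and 6 take $O(n^{j+1})$ lookups, using Lemma 3.2(2). Subsets of shattered sets are shattered, so the loop stops when $j$ equals the dimension. By Lemma 3.2(3), it has then found all covers. There are at most $\sum_{j\le d}\binom nj\le(n+1)^d$ of them, and radix sort removes duplicates in time $O(n^{d+1})$. This proves Theorem 3.1.

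**Remarks.** (1) The coverage score of [20] is a nonnegative combination of square roots of nonnegative modular functions. It is thus monotone submodular for any finite nonnegative significance determined by the cover. Greedy selection [23] from $k$ copies of each admissible cover gives a $(1-\frac1e)$ approximation over patterns of all sizes. No antimonotonicity is needed.

(2) Label similarity can be reduced to equality. Replace each node by one copy for every label similar to its own. Replace each edge by edges with all similar labels between the copies of its ends. This costs a constant factor if each label is similar to boundedly many others.

## 4 PLANTING A COVER

We first define the computations to be hidden in a graph.

### 4.1 Cube Circuits

A *cube circuit* of width $D$ is a finite set of gates. Each gate *holds* at some points of $\{0,1\}^D$ and has one of the following definitions:

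- $g=\mathsf{zero}$ holds exactly at $0$;
- $g=\mathsf{shift}_\mu(g')$ holds at $z$ if $g'$ holds at $z\oplus\mu$;
- $g=g_0\vee g_1$ and $g=g_0\wedge g_1$ are evaluated pointwise.

Definitions may be cyclic, and we take the least solution. It is obtained by iteration from empty sets, so every pair $(g,z)$ that holds is justified by pairs derived earlier.

THEOREM 4.1 [PLANTING]. *Let $d,e\ge1$, and let $n$ be a power of two with $2\le n\le2^e$. Consider a cube circuit of width $D=(d+1)e$ with $m$ gates, including gates $\mathsf{In}_j$ and $\mathsf{Out}_j$ for $j\in[n]$. Assume that for each $j$ at most one of these two holds at $0$. Call the circuit* decisive *if for each $j$ exactly one does.*

*In time $2^e(nmD)^{O(1)}$ one can construct an instance with one node label, two edge labels, and facts $t_1,\dots,t_n$, such that for $C=\{t_j:\mathsf{In}_j\text{ holds at }0\}$:*

1. *if the circuit is decisive, then $C$ is a cover;*
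2. *if a cover other than $\Gamma$ has at least $d$ facts, then the circuit is decisive and that cover is $C$.*

*In particular, the instance has dimension at most $d$.*

The idea is to read a pattern as a purported derivation. Each fact has an *auditor*, which follows a short share of the current point and rejects the errors it sees. All facts also share a *referee*, which accepts derivations that are unfinished or fail its own test. A pattern that omits a fact must defeat the referee. If it also passes $d$ auditors, its derivation must be correct.

### 4.2 Auditors and the Referee

Let $\mathbb F=\mathrm{GF}(2^e)$, and fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. Identify a point of the cube with a pair $(f,\xi)$, where $f\in\mathbb F[X]$ has degree less than $d$ and $\xi\in\mathbb F$. Then $\oplus$ is addition of pairs. Write $\mu=(f_\mu,\xi_\mu)$. Auditor $i$ stores $f(\alpha_i)$, and the referee stores $\xi$.

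For every gate $g$, all $i\in[n]$, all $s,\xi\in\mathbb F$, and both $a\in\{0,1\}$, create the following nodes and edges. Here $\hat g$ is an auxiliary name.

| Gate $g$ | Auditor $i$ | Referee |
|---|---|---|
| $\mathsf{zero}$ | $H_i(g,s)\xrightarrow{0}\top$ if $s=0$ | $R(g,\xi)\xrightarrow{0}\top$ if $\xi\ne0$ |
| $\mathsf{shift}_\mu(g')$ | $H_i(g,s)\xrightarrow{0}H_i(g',s+f_\mu(\alpha_i))$ | $R(g,\xi)\xrightarrow{0}R(g',\xi+\xi_\mu)$ |
| $g_0\vee g_1$ | $H_i(g,s)\xrightarrow{a}H_i(g_a,s)$ | $R(g,\xi)\xrightarrow{a}R(g_a,\xi)$ |
| $g_0\wedge g_1$ | $H_i(g,s)\xrightarrow{0}H_i(\hat g,s)\xrightarrow{a}H_i(g_a,s)$ | $R(g,\xi)\xrightarrow{0}R_a(g,\xi)\xrightarrow{a}R(g_a,\xi)$ and $R_a(g,\xi)\xrightarrow{1-a}\top$ |

In the first row, the nodes exist for all $s$ and $\xi$, and only the edges are conditional. The special node $\top$ has edges of both labels to every node of $G$. This includes $\top$ itself and the nodes added in Section 4.3.

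**Reduction to forward simulation.** A weakly connected component of a pattern that uses a label absent from $G$ has no matches. It makes the cover empty if it contains an anchor, and is irrelevant otherwise. We may therefore assume that patterns use only the labels of $G$.

Write $p\preceq v$ for the largest forward simulation. Every pattern node satisfies $p\preceq\top$. Hence every incoming pattern edge can be answered by an edge from $\top$, and $\preceq$ is also the largest dual simulation. We will use that $p\preceq v$ holds exactly when each edge $p\xrightarrow{a}p'$ has an answer $v\xrightarrow{a}v'$ with $p'\preceq v'$.

LEMMA 4.2 [COMPLETENESS]. *If $g$ holds at $z=(f,\xi)$, there is a node $\pi(g,z)$ of an acyclic pattern such that $\pi(g,z)\preceq H_i(g,f(\alpha_i))$ for every $i$, and $\pi(g,z)\not\preceq R(g,\xi)$.*

PROOF. Proceed in the order of derivation, and give $\pi(g,z)$ the following outgoing edges:

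- for $\mathsf{zero}$, a $0$-edge to a leaf;
- for a shift, a $0$-edge to $\pi(g',z\oplus\mu)$;
- for a disjunction, an $a$-edge to $\pi(g_a,z)$, where $g_a$ justifies $g$ at $z$;
- for a conjunction, a $0$-edge to a new node that has an $a$-edge to $\pi(g_a,z)$ for both $a$.

In the first case $z=0$, so every auditor answers with $\top$ and the referee has no answer. In the other cases the auditors follow the table and succeed by induction. For a shift or disjunction, the referee's only answer fails by induction. For a conjunction, it must choose some $R_a(g,\xi)$. Its only answer to the following $a$-edge is $R(g_a,\xi)$, which fails by induction. □

LEMMA 4.3 [SOUNDNESS]. *Let $S\subseteq[n]$ with $|S|\ge d$. Let $p$ be a node of any pattern such that $p\preceq H_i(g,f(\alpha_i))$ for all $i\in S$. Then*

1. *$p\preceq H_j(g,f(\alpha_j))$ for all $j\in[n]$;*
2. *if $p\not\preceq R(g,\xi)$, then $g$ holds at $(f,\xi)$.*

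PROOF. Fix $S$ and the pattern, and let $p$, $g$, and $f$ vary. For a gate or auxiliary name $h$, say that $p$ is *audited at* $(h,f)$ if $p\preceq H_i(h,f(\alpha_i))$ for all $i\in S$.

Suppose that this holds and that $p\xrightarrow{a}p'$. An auditor node has at most one outgoing edge per label, which gives two observations.

(i) If $h$ is not a zero gate, the auditor column has an $a$-edge from $h$ to some $h'$. The node $p'$ is audited at $(h',f')$, where $f'=f+f_\mu$ for a shift and $f'=f$ otherwise.

(ii) If $h$ is a zero gate, then $a=0$ and $f(\alpha_i)=0$ for all $i\in S$. Since $\deg f<d\le|S|$, we get $f=0$.

For (1), relate $p$ to $H_j(h,f(\alpha_j))$ whenever $p$ is audited at $(h,f)$, and relate every pattern node to $\top$. By (i) and (ii), this is a forward simulation.

For (2), relate every pattern node to $\top$, and add the following pairs:

- $(p,R(g,\xi))$, if for some $f$ the node $p$ is audited at $(g,f)$ and $g$ fails at $(f,\xi)$;
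- $(p,R_a(g,\xi))$, if for some $f$ the node $p$ is audited at $(\hat g,f)$ and $g_a$ fails at $(f,\xi)$.

We check that each edge leaving $p$ has an answer within this relation. At a zero gate, (ii) gives $f=0$. Failure of the gate then gives $\xi\ne0$, so the referee answers with $\top$. At a failing shift or disjunction, the successor gate fails at the corresponding point, and (i) applies. At a failing conjunction, the referee moves to $R_a(g,\xi)$ for a failing operand $g_a$. From there it answers label $a$ with $R(g_a,\xi)$, using (i), and the other label with $\top$.

The relation is thus a forward simulation, which proves the contrapositive of (2). □

### 4.3 Assembling the Graph

Assign to the indices $j\in[n]$ the $n$ binary words $\omega_j$ of length $\log_2n$. Add three groups of nodes.

*Referee paths.* For each $j$, add a path that starts at a node $r_j$ and spells $\omega_j$. Each node before its end also has an edge with the opposite label to $\top$. The end has a $0$-edge to $R(\mathsf{In}_j,0)$ and a $1$-edge to $R(\mathsf{Out}_j,0)$.

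*Auditor trees.* For each $i$, add a complete binary tree of depth $\log_2n$ with root $b_i$, whose child edges are labeled $0$ and $1$. The leaf reached by $\omega_j$ has a $0$-edge to $H_i(\mathsf{In}_j,0)$ and a $1$-edge to $R(\mathsf{Out}_j,0)$. If $j\ne i$, it has a further $1$-edge to $H_i(\mathsf{Out}_j,0)$.

*Subjects.* For each $i$, add a node $v_i$ with $0$-edges to $b_i$ and to all of $r_1,\dots,r_n$. Put $t_i=\langle v_i,r,\top\rangle$.

The graph has size $O(nm2^e)$. An irreducible polynomial defining $\mathbb F$ can be found by exhaustive search in time $2^ee^{O(1)}$, so the construction meets the time bound.

PROOF OF THEOREM 4.1. Identify facts with their indices. For a pattern node $p$, let $X_j$ and $Y_j$ be the sets of nodes reached from $p$ along the words $\omega_j0$ and $\omega_j1$. Unfolding $\preceq$ along the paths and trees gives two equivalences.

(a) $p\preceq r_j$ if and only if $q\preceq R(\mathsf{In}_j,0)$ for all $q\in X_j$, and $q\preceq R(\mathsf{Out}_j,0)$ for all $q\in Y_j$.

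(b) $p\preceq b_i$ if and only if, for every $j$:

- each $q\in X_j$ satisfies $q\preceq H_i(\mathsf{In}_j,0)$;
- for each $q\in Y_j$ with $q\not\preceq R(\mathsf{Out}_j,0)$, we have $j\ne i$ and $q\preceq H_i(\mathsf{Out}_j,0)$.

Put $A(p)=[n]$ if $p\preceq r_j$ for some $j$, and $A(p)=\{i:p\preceq b_i\}$ otherwise. The object $\top$ always matches $u_y$. If $u_x$ has an outgoing $1$-edge, the cover is empty. Otherwise
$$P(\Gamma)=\bigcap_{p:\;u_x\xrightarrow{0}p}A(p),\tag{1}$$
where an empty intersection is $[n]$.

*Property 1.* Let $p$ be the root of a complete binary tree of depth $\log_2n$, labeled as above. Give leaf $\omega_j$ a $0$-edge to $\pi(\mathsf{In}_j,0)$ if $j\in C$, and a $1$-edge to $\pi(\mathsf{Out}_j,0)$ otherwise. By Lemma 4.2 and (a), $p\not\preceq r_j$ for all $j$. By (b), $p\preceq b_i$ exactly when $i\in C$. Adding the edges $u_y\xrightarrow{0}u_x\xrightarrow{0}p$ gives an acyclic pattern with cover $C$. Its size is linear in $n$ plus the number of pairs $(g,z)$ used in the derivations.

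*Property 2.* By (1), it suffices to consider a node $p$ with $p\not\preceq r_j$ for all $j$, such that $S=A(p)$ has at least $d$ elements. We show that the circuit is decisive and $S=C$.

Fix $j$. By (a), at least one of two cases occurs.

- Some $q\in X_j$ has $q\not\preceq R(\mathsf{In}_j,0)$. By (b) and Lemma 4.3(2), $\mathsf{In}_j$ holds at $0$.
- Some $q\in Y_j$ has $q\not\preceq R(\mathsf{Out}_j,0)$. By (b), $j\notin S$. By (b) and Lemma 4.3(2), $\mathsf{Out}_j$ holds at $0$.

Hence the circuit is decisive. For $j\notin C$ only the second case is possible, so $S\subseteq C$.

Conversely, let $i\in C$. We verify (b) for $i$. Every $q\in X_j$ passes the auditors in $S$, and so passes auditor $i$ by Lemma 4.3(1). The same is true of every $q\in Y_j$ with $q\not\preceq R(\mathsf{Out}_j,0)$. For such a $q$, the gate $\mathsf{Out}_j$ holds at $0$, so $j\notin C$ and $j\ne i$. Thus $i\in S$.

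*Dimension.* A set of $d+1$ facts has at least two subsets of size $d$. Shattering it requires two distinct covers other than $\Gamma$, each with at least $d$ facts. Property 2 excludes this. □

## 5 LOWER BOUNDS FOR DISCOVERY

For fixed $d$, we will choose a constant $c$ that depends only on $d$. Put
$$L=\lceil\log_2N\rceil,\qquad \tau=\left\lfloor\frac{N^{d+1}}{(nL)^c}\right\rfloor .$$
Call $n$ *admissible* if it is a power of two, $n\ge2d$, and $(nL)^c\le N$.

THEOREM 5.1. *Fix $d\ge1$ and a deterministic algorithm. For all sufficiently large $N$ and all admissible $n$, there is an input of $\mathsf{Gap}_d$, of size at most $N$ and with $n$ facts, that the algorithm does not answer correctly within $\tau$ steps.*

For constant $n$, this matches Theorem 3.1 up to a polylogarithmic factor. For $0<\epsilon<1$, it excludes time $O(N^{d+1-\epsilon})$ with $n$ as large as $N^{\epsilon/(2c)}$.

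We prove the theorem by compiling programs into cube circuits, and then planting the output of a program that examines its own instance.

### 5.1 From Programs to Cube Circuits

A *register* $X$ is a partial map that assigns bit strings $X[z]$ of a fixed positive length to points of the cube. An *update* has the following form:

> If $X_1[z\oplus\mu_1],\dots,X_h[z\oplus\mu_h]$ are defined and pass a test, assign a value to $Y[z]$.

The test and the value are given by Boolean circuits on these operands and $z$. We allow $h=0$. Initially all entries are undefined. A system of updates is *consistent* if repeated application never assigns two values to one entry.

LEMMA 5.2 [REGISTERS]. *A consistent system can be translated, in time polynomial in $D$ and its description, into a cube circuit with gates $Y_{b,\beta}$. The gate $Y_{b,\beta}$ holds at $z$ exactly when $Y[z]$ is eventually defined and its bit $b$ equals $\beta$.*

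PROOF. To *spread* a gate $g$ in coordinate $b$, form $g\vee\mathsf{shift}_{2^b}(g)$. Spreading $\mathsf{zero}$ in all coordinates gives the constant true. Spreading it in all coordinates except $b$, and shifting if necessary, gives the predicate $z_b=\beta$. The definition $g=\mathsf{shift}_0(g)$ gives the constant false.

Translate the Boolean circuits into monotone ones with two gates per wire, one for each truth value. Define $Y_{b,\beta}$ as a disjunction over the updates of $Y$. Each term requires that every operand bit is present in some polarity, that the test is true, and that bit $b$ of the value is $\beta$.

Interpret the register gates by the entries that are eventually defined, and evaluate the remaining gates from them. This satisfies all definitions, so the least solution contains nothing more. Induction on the order of assignments shows that it contains nothing less. □

A *closed program* has no input and starts with zero memory. It has an $n$-bit output field, initially zero, whose bits it can set. Let $|\Pi|$ denote the length of a program in bits.

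LEMMA 5.3 [COMPILATION]. *Given a closed program $\Pi$, a word length $w$, and $D\ge2$, one can construct a decisive cube circuit of width $D$ in time $(|\Pi|+w+n+D)^{O(1)}$. If $\Pi$ halts within $2^{D-1}/(w+1)$ steps, then $\mathsf{In}_j$ holds at $0$ exactly when output bit $j$ is $1$.*

PROOF. Put $T=2^{D-1}$, and identify points with the integers in $[0,2^D)$.

*Step 1: Read-once memory.* Store the memory in a binary trie of depth $w$. An internal cell holds two pointers, and a leaf cell holds a word. Following a null pointer returns an all-zero cell, which encodes two null pointers or the word $0$.

Let every instruction access exactly one address, using a dummy access if needed, and continue with dummy instructions after halting. Simulate an instruction by $w+1$ microsteps along the path to its address. Microstep $t$ reads the current cell and writes a new cell $c_t$.

- At an internal cell, it writes a copy in which the pointer along the path is replaced by $t+1$. The old pointer is followed next.
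- At the leaf, it executes the instruction, writes the resulting word, and sets the root pointer to $t-w$.

Between instructions, the reachable cells form a tree and none of them has been read, because each instruction replaces all the cells it reads. Hence no cell is read twice.

Redirect a null read at time $t$ to address $T+t$, and put $c_a=0$ for $a\ge T$. The state $\sigma_t$ consists of the machine's registers, program counter, output field, and traversal data. For $0\le t<T$ we obtain
$$a_t=\rho(\sigma_t,t),\qquad(\sigma_{t+1},c_t)=\delta(\sigma_t,t,c_{a_t}),$$
where $\rho$ and $\delta$ are Boolean circuits constructible in polynomial time. The addresses $a_t$ are distinct, and each satisfies $a_t<t$ or $a_t\ge T$.

*Step 2: Routes.* For $0\le\ell\le D$, let $\mathrm{rk}_\ell(t)$ count the times $t'<t$ for which $a_{t'}$ and $a_t$ have the same $\ell$ leading bits. Since addresses are distinct, $\mathrm{rk}_\ell(t)<2^{D-\ell}$. Let $z_\ell(t)$ consist of these $\ell$ bits followed by the $(D-\ell)$-bit representation of $\mathrm{rk}_\ell(t)$. Each map $z_\ell$ is injective, $z_0(t)=t$, and $z_D(t)=a_t$.

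For $\ell<D$, request $t$ travels from $z_\ell(t)$ to $z_{\ell+1}(t)$ by correcting bits from the least significant upward. For $0\le s\le D-\ell$, let $z_{\ell,s}(t)$ take its $s$ low bits from $z_{\ell+1}(t)$ and its other bits from $z_\ell(t)$. Let $\beta_\ell(t)$ be the $(\ell+1)$th leading bit of $a_t$.

We claim that $t\mapsto(\beta_\ell(t),z_{\ell,s}(t))$ is injective. Suppose that $t<t'$ have the same image. Their addresses then share $\ell+1$ leading bits. By the definition of the ranks, the differences
$$\Delta=z_\ell(t')-z_\ell(t),\qquad\Delta'=z_{\ell+1}(t')-z_{\ell+1}(t)$$
satisfy $0<\Delta'\le\Delta$. Agreement of the high bits gives $\Delta<2^s$. Agreement of the low bits gives $2^s\mid\Delta'$, a contradiction.

*Step 3: Updates.* The intended entries are as follows, with $t<T$ in the last three rows. All others remain undefined.

| Entry | Intended value |
|---|---|
| $\mathsf{State}[t]$, $t\le T$ | $\sigma_t$ |
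| $\mathsf{Cell}[a]$ | $c_a$ |
| $\mathsf{Req}_\ell[z_\ell(t)]$, $\ell\le D$ | $a_t$ |
| $\mathsf{Cnt}_\ell[z_\ell(t)]$, $\ell<D$ | $(m_0,m_1)$ |
| $\mathsf{Pkt}_{\ell,\beta_\ell(t),s}[z_{\ell,s}(t)]$, $\ell<D$ | $(a_t,z_{\ell+1}(t))$ |

Here $m_\beta$ counts the times $t'\le t$ whose address starts with the $\ell$ leading bits of $a_t$ followed by $\beta$. By Step 2, each request or packet entry $X[z]$ belongs to a unique $t$. We give it an answer entry $X^*[z]$ with intended value $c_{a_t}$. The updates are these.

1. Set $\mathsf{State}[0]=\sigma_0$, and set $\mathsf{Cell}[z]=0$ for $z\ge T$.
2. For $z<T$, compute $\mathsf{Req}_0[z]$ from $\mathsf{State}[z]$ using $\rho$. Once $\mathsf{Req}_0^*[z]$ is also defined, compute $\mathsf{State}[z+1]$ and $\mathsf{Cell}[z]$ using $\delta$.
3. Compute $\mathsf{Cnt}_\ell[z]$ from $\mathsf{Req}_\ell[z]$ if the $D-\ell$ low bits of $z$ vanish. Otherwise use $\mathsf{Req}_\ell[z]$ and $\mathsf{Cnt}_\ell[z-1]$.
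4. From $\mathsf{Req}_\ell[z]$ and $\mathsf{Cnt}_\ell[z]$, compute the next address bit $\beta$, the next rank $m_\beta-1$, and hence $\mathsf{Pkt}_{\ell,\beta,0}[z]$. Copy a packet at stage $s<D-\ell$ to stage $s+1$, at whichever of $z$ and $z\oplus2^s$ agrees with its destination in bit $s$. At the last stage, copy its address to $\mathsf{Req}_{\ell+1}[z]$.
5. When $\mathsf{Req}_D[z]$ and $\mathsf{Cell}[z]$ are defined, copy the latter to $\mathsf{Req}_D^*[z]$. For each update in item 4 that passes a request from $X[z]$ to $Y[z']$, add one that copies $Y^*[z']$ to $X^*[z]$. It has the same test and operands, with $Y^*[z']$ as an extra operand.

The points $z\pm1$ differ from $z$ by one of the $D$ masks $2^b-1$, and a test on $z$ selects the right one. An assignment at $z\oplus\mu$ can be recentered at that point. The list therefore amounts to polynomially many updates of the permitted form.

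Each update takes intended entries to an intended entry, so the system is consistent. Moreover, all intended entries become defined, by induction on $t$. Request $t$ waits only for counters of earlier requests, and for a cell with $a_t<t$ or $a_t\ge T$. Its answer then returns and defines the next state and cell.

Apply Lemma 5.2. Let $\mathsf{In}_j$ and $\mathsf{Out}_j$ be the shifts by $T$ of the gates stating that output bit $j$ of $\mathsf{State}$ is $1$ and $0$, respectively. Exactly one holds at $0$. Finally, $\sigma_T$ reflects $\lfloor T/(w+1)\rfloor$ completed instructions. □

Combining Lemma 5.3 with Theorem 4.1 gives a procedure $\mathsf{Build}(\Pi,w,n,d,e)$. For an absolute constant $c_0$, its running time and output size are at most
$$2^e\lambda^{c_0},\qquad\text{where }\lambda=|\Pi|+w+n+(d+1)e.$$
We now fix $c=2c_0(d+1)+3$.

### 5.2 Planting an Algorithm's Own Answer

LEMMA 5.4 [FIXED POINT]. *Fix $d$. Let $B$ be a deterministic algorithm that receives $N$, an $n$-bit string, and an instance of size at most $N$ with $n$ facts, and that outputs a set of facts in $O(\tau)$ steps. For all sufficiently large $N$, all admissible $n$, and every such string, there is an instance of size at most $N$, with $n$ facts and dimension at most $d$, such that:*

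1. *the output $C$ of $B$ on this instance is a cover;*
2. *every cover other than $C$ and $\Gamma$ has fewer than $d$ facts.*

PROOF. Put $w=L^2$ and $\Lambda=(nL)^{2c_0}$. Choose the largest $e$ with $2^e\Lambda\le N$. Admissibility gives $2^e>N/(2\Lambda)\ge n$ and $\tau\ge N$.

For a program text $q$, let $\Pi_q$ be the closed program that writes $q$ into memory and then executes the instructions of $q$. Let $Q$ be the following program, with the parameters and the given string built in:

1. Read a text $q$ from memory and form $\Pi_q$.
2. Compute the instance $\mathsf{Build}(\Pi_q,w,n,d,e)$.
3. Run $B$ on this instance and copy its answer to the output field.

For large $N$, words of length $w$ emulate the shorter words of $B$ with constant overhead.

Take $\Pi=\Pi_Q$. When it runs, $\Pi$ constructs $I=\mathsf{Build}(\Pi,w,n,d,e)$ and outputs the answer of $B$ on $I$. This is well defined because $\mathsf{Build}$ only translates the text of its argument and does not execute it.

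We have $|\Pi|=O(n+L)$, so $\lambda\le(nL)^2$ for large $N$. Hence $I$ has size at most $N$, and $\Pi$ halts in $O(N+\tau)=O(\tau)$ steps. With $D=(d+1)e$, Lemma 5.3 allows
$$\frac{2^{D-1}}{w+1}\;\ge\;\frac{1}{4L^2}\left(\frac N{2\Lambda}\right)^{d+1}\;\ge\;\frac{n^3L}{2^{d+3}}\,\tau$$
steps. This exceeds the running time of $\Pi$ for large $N$. The set planted in $I$ is therefore the answer of $B$ on $I$, and Theorem 4.1 gives the claims. □

PROOF OF THEOREM 5.1. Declare the first $n/2$ facts true and the rest false. Let $B$ simulate the given algorithm for at most $\tau$ steps. If the algorithm answers No, $B$ outputs $\Gamma^+$. Otherwise $B$ outputs $\emptyset$.

Take the instance from Lemma 5.4. If the algorithm answers No within $\tau$ steps, this is a Yes instance. In every other case it is a No instance. □

**Remarks.** (1) Let $\mathrm{OPT}$ be the largest number of true facts in a cover with no false fact. On *every* instance, $d$ rounds of `GFC_cover` compute $\min(\mathrm{OPT},d)$ in time $O(N^{d+1})$. For $d\le|\Gamma^+|$, this approximates $\mathrm{OPT}$ within the factor $|\Gamma^+|/d$. By Theorem 5.1, no deterministic algorithm with a smaller exponent distinguishes $\mathrm{OPT}=|\Gamma^+|$ from $\mathrm{OPT}\le d-1$.

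(2) Writing down a pattern without evaluating it saves one factor of $N$. On a Yes instance, $P_S$ for any $d$ true facts is built in time $O(N^d)$ and covers at least $d$ facts but not all. No deterministic algorithm achieves this in time $O(N^{d-\epsilon})$, since clocking it and verifying its output would solve $\mathsf{Gap}_d$ in time $O(N^{d+1-\epsilon})$.

### 5.3 Growing Dimension, Randomization, and Small Patterns

THEOREM 5.5. *Fix $0<\gamma<1$. For instances of unrestricted dimension with $|\Gamma^+|=|\Gamma^-|\ge n^\gamma$, it is EXPTIME-complete to distinguish the case that $\Gamma^+$ is a cover from the case that every cover other than $\Gamma$ has fewer than $n^\gamma$ facts.*

PROOF. Testing $\mathrm{cl}(\Gamma^+)=\Gamma^+$ takes exponential time. For hardness, fix a language in EXPTIME and an input word. Let $\Pi$ decide this word and output the first half of the facts on acceptance, and $\emptyset$ on rejection.

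Choose $w$ and $d$ as sufficiently large polynomials in the length of the word. Let $n=2^e$ be the least power of two with $n^\gamma\ge d$ and $n/2\ge n^\gamma$. These choices can be made so that $\Pi$ halts within $2^d/(w+1)$ steps. Then $\mathsf{Build}$ runs in polynomial time and plants the output of $\Pi$. □

The planted patterns above may be large. A different circuit makes them small, at the price of an assumption.

THEOREM 5.6. *Assume randomized SETH. Fix $d\ge1$, a power of two $n\ge2d$, and $0<\epsilon<1$. No bounded-error randomized algorithm solves $\mathsf{Gap}_d$ on instances of size $N$ with $n$ facts in time $O(N^{d+1-\epsilon})$. This holds even if, in the Yes case, $\Gamma^+$ is the cover of an acyclic pattern with $O(\log^2N)$ edges.*

PROOF. By sparsification [17], it suffices to decide CNF formulas with $\nu$ variables and at most $\nu^2$ literal occurrences in time $2^{(1-\epsilon/(d+1))\nu}\nu^{O(1)}$.

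Put $e=\lceil\nu/(d+1)\rceil$. Using the coordinate predicates from Lemma 5.2, form a gate that holds exactly at the points whose first $\nu$ bits satisfy the formula. Spread it in all coordinates to obtain a gate $\mathsf{Sat}$. This takes $O(\nu^2)$ gates, and $\mathsf{Sat}$ holds at $0$ exactly when the formula is satisfiable.

Let $(\mathsf{In}_j,\mathsf{Out}_j)$ be $(\mathsf{Sat},\text{false})$ for true facts and $(\text{false},\mathsf{Sat})$ for false facts. Theorem 4.1 gives a Yes instance if the formula is satisfiable, and a No instance otherwise. Its size satisfies $2^e\le N\le2^e\nu^{O(1)}$.

A derivation from one satisfying point uses each gate at no more than one point. The planted pattern therefore has $O(\nu^2)=O(\log^2N)$ edges. An algorithm with time $O(N^{d+1-\epsilon})$ would give the stated bound for satisfiability. □

## 6 PATTERN-BASED FACT CHECKING

A fact checker need not discover a rule. It may use paths, embeddings, or any other representation. We show that this freedom does not change the deterministic exponent.

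**Prediction model.** The checker receives $G$, $\Gamma$, and the truth values of training facts $t_1,\dots,t_m$, where $0\le m<n$. It then predicts $t_{m+1},\dots,t_n$ in order, and is told the truth after each prediction. The set of true facts is promised to be a cover. A checker that trains once and ignores the feedback is a special case.

THEOREM 6.1. *Fix $d\ge1$.*

1. *Some deterministic checker, on every instance of size $N$ and dimension at most $d$, takes total time $O(N^{d+1})$ and makes at most $d\log_2(n+1)$ mistakes.*
2. *Fix any deterministic checker. For all sufficiently large $N$, all admissible $n$, and any prescribed training labels, there are an instance of size at most $N$, with $n$ facts and dimension at most $d$, and a cover $C$ consistent with those labels, with the following property. When $C$ is the set of true facts, every prediction made within the first $\tau$ steps is wrong.*

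*In (2), if the training labels include $d$ true facts and one false fact, then $C$ is the only cover consistent with them.*

PROOF. (1) List all covers by Theorem 3.1. Predict by majority among those consistent with the labels seen so far. Each mistake at least halves their number, which starts at no more than $(n+1)^d$ and never reaches zero. Each fact is processed in time $O(n^d)$.

(2) Let $B$ receive the training labels, encoded as an $n$-bit string by appending $10\cdots0$. It simulates the checker for $\tau$ steps and responds to each prediction with the opposite truth value. It declares any remaining facts false and outputs the set of all facts labeled true.

Lemma 5.4 gives an instance on which this set $C$ is a cover. The checker is deterministic, so its run with true facts $C$ agrees with the simulated run for $\tau$ steps. Every prediction in that period is therefore wrong.

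Finally, a cover that contains $d$ facts and omits one must equal $C$, by Lemma 5.4(2). □

Under the last condition of the theorem, the training data lack no information. The product pattern of any $d$ true training facts classifies every test fact correctly, and it can be evaluated in time $O(N^{d+1})$.

## 7 CONCLUSION

For patterns of unrestricted size under dual simulation, VC dimension determines the deterministic time exponent of discovery. At fixed dimension $d$, exponent $d+1$ suffices to list every cover and to predict with logarithmically many mistakes. With any smaller exponent, a deterministic algorithm cannot in the worst case distinguish perfect rules from trivial ones, or guarantee even one correct prediction.

Several questions remain. Our bound for randomized algorithms is conditional, and proving it unconditionally for all $d$ would separate BPP from EXPTIME. Our hard graphs are constructed, so it would be useful to identify properties of real knowledge graphs that permit a smaller exponent. It is also open whether a comparable characterization holds for patterns of bounded treewidth under homomorphism.
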